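# Learning Intersections of Halfspaces with Arbitrary Weights on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distribution-free PAC algorithm that learns an intersection of $k$ halfspaces over $\{0,1\}^n$ to constant error in time $\exp(O(\sqrt{n\log n\log k}))$, for every $2\le k\le 2^n$. The halfspaces may have arbitrary real weights, and no margin is assumed. The algorithm separates the average of a few negative examples from the positive ones, removes an example that was cut off, and repeats. Because sums of Boolean vectors take few values, one of these separators is likely to cut off many negative examples. The same method gives a reliable agnostic learner for arbitrary halfspaces and their intersections. Assuming exponential hardness of learning with errors, our exponent is optimal up to a polylogarithmic factor in $n$, for all $k$ from polynomial to exponential in $n$.

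## 1. INTRODUCTION

We consider PAC learning (Valiant, 1984) of an intersection of $k$ halfspaces over the Boolean cube, under an arbitrary unknown distribution. One halfspace can be learned by linear programming. With several, a negative label says that some constraint is violated but not which one, and the linear program is no longer available. Memorizing the cube takes time $2^{O(n)}$. How much of this exponent can be saved is a long-standing question in computational learning theory.

The classical algorithms represent the target as the sign of a low-degree polynomial. They need small weights (Klivans et al., 2004) or a large margin (Klivans and Servedio, 2008). The restriction is inherent in that method, since two halfspaces on the cube can already require degree $\Omega(n)$ (Sherstov, 2013). Two recent approaches avoid polynomials. Alman et al. (2026) learn any function of $k$ halfspaces over $\mathbb R^n$ in time $2^{\sqrt n(\log n)^{O(k)}}$, which is useful for $k=O(\log n/\log\log n)$. The case $k=2$ is studied further in arXiv:2612.19653. Patel and Vempala (2026) learn intersections with margin $\rho$ in time $\mathrm{poly}(k,1/\rho)\cdot\exp(O(\sqrt{n\log(1/\rho)\log k}))$. On the cube, however, the best margin can be $2^{-\Theta(n\log n)}$ (Håstad, 1994), and this exponent then exceeds $n$. None of these results improves on $2^{O(n)}$ for polynomially many halfspaces of arbitrary weight. The known lower bounds for that case have exponent about $\sqrt n$ (Klivans and Sherstov, 2007, 2009; Tiegel, 2024).

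In this paper, we close the gap up to logarithmic factors in the exponent. Polynomially many arbitrary halfspaces can be learned in time $2^{O(\sqrt n\log n)}$, and $k$ of them in time $\exp(O(\sqrt{n\log n\log k}))$. The result extends to integer inputs, where the exponent depends on the precision of the examples and not on that of the target. It also extends to the reliable agnostic model. Finally, we prove lower bounds that exhibit the factor $\sqrt{\log k}$, both unconditionally for statistical query algorithms and under a lattice assumption for all algorithms.

Like Patel and Vempala, we pair many positive examples with a few negative ones, in the hope that the latter all violate the same constraint. Our new step is to make the separator depend on these negative examples only through their sum, and to subtract them from the sum one at a time. A counting argument then takes the place of a margin. Describing a threshold function by a sum of Boolean vectors goes back to Chow (1961). We combine the separators by greedy covering and Occam's razor (Blumer et al., 1989).

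## 2. PRELIMINARIES

We write $[j]=\{1,\dots,j\}$. Samples are multisets, and their sizes count multiplicity. The notation $O(\cdot)$ hides only absolute constants.

### 2.1. Problem Setting

The domain is $X=\{0,1,\dots,q\}^n$ for an integer $q\ge1$, so the Boolean cube is the case $q=1$. Throughout,
$$\Lambda=n\ln(2nq).$$
A *cut* is a set $H=\{x: w\cdot x<b\}$ with $w\in\mathbb R^n$ and $b\in\mathbb R$. The empty set is a cut. A *$k$-polyhedron* is the complement of a union of $k$ cuts, that is, an intersection of at most $k$ closed halfspaces. It labels its own points $+1$ and all others $-1$.

The learner knows $n,q,k$ and parameters $\varepsilon,\delta\in(0,1)$. It receives independent examples from a distribution $\mathcal D$ on $X\times\{\pm1\}$. A hypothesis $K$ makes two kinds of errors:
$$\mathrm{err}_+(K)=\Pr(y=+1,\ x\notin K),\qquad \mathrm{err}_-(K)=\Pr(y=-1,\ x\in K).$$
Their sum is $\mathrm{err}(K)$. We call $\mathcal D$ *realizable* if some $k$-polyhedron has error zero. The hypothesis need not be a $k$-polyhedron, but it must be possible to evaluate it within the learner's time bound.

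### 2.2. Separating a Sum

Fix a multiset $P\subseteq X$ of positive examples. A cut is *valid* if it contains no point of $P$. For an integer $r\ge1$ and a vector $\sigma\in\{0,\dots,rq\}^n$, consider the following linear system in $(w,b)$:
$$w\cdot p\ge b\quad\text{for all }p\in P,\qquad w\cdot\sigma\le rb-1. \tag{1}$$
Fix any deterministic polynomial-time algorithm for linear programming (Khachiyan, 1979). Let $\mathrm{Sep}(\sigma,r)$ be the cut it returns on (1), or $\bot$ if the system is infeasible. The system has small integer coefficients, so a call takes time $\mathrm{poly}(|P|,n,\log(2rq))$, whatever the weights of the target.

Let $\sigma=x_1+\dots+x_r$ with $x_i\in X$. We use two properties.

- **(S1)** If one valid cut contains all of $x_1,\dots,x_r$, then $\mathrm{Sep}(\sigma,r)\ne\bot$. Indeed, that cut has $w\cdot\sigma<rb$, so a positive multiple of $(w,b)$ satisfies (1).
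- **(S2)** If $\mathrm{Sep}(\sigma,r)\ne\bot$, then it is a valid cut containing some $x_i$. Otherwise, summing $w\cdot x_i\ge b$ would contradict (1).

One call may be useless. For example, if only one $x_i$ is nonzero on some block of coordinates, the sum exposes that part of $x_i$, and the solver can cut it off alone. Algorithm 1 responds by discarding the point and solving again.

> **Algorithm 1: Peel$(x_1,\dots,x_j)$**
>
> 1. Set $I=[j]$.
> 2. While $I\neq\emptyset$:
>    1. Compute $H=\mathrm{Sep}(\sum_{i\in I}x_i,\ |I|)$. If $H=\bot$, leave the loop.
>    2. Record $H$, and delete from $I$ the least $i$ with $x_i\in H$.
> 3. Return the recorded cuts.

The deletion is possible by (S2). The next lemma is the main step of the paper. It is proved in Appendix A.1.

**Lemma 2.1 (Peeling).** *Let $\mu$ be a distribution on $X$ whose support lies in a valid cut. Draw $x_1,\dots,x_j$ independently from $\mu$. For every $\beta>0$, the probability that all cuts returned by Peel$(x_1,\dots,x_j)$ have $\mu$-measure at most $\beta$ is at most*
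$$(jq+1)^n\,j!\,\beta^j.$$

The bound has an interpretation as compression. The sum of the points determines the first cut. If that cut is small, the deleted point is cheap to describe. Subtracting it gives the next sum, and hence the next cut, at no further cost. We pay once for the sum and the order of deletion, and we save $\log(1/\beta)$ bits on each of the $j$ points. Independent samples rarely admit a net saving.

## 3. ALGORITHMS

We present two learners. The first handles realizable distributions. The second allows arbitrary labels and competes with the best polyhedron that contains all positive examples. They differ only in one parameter.

### 3.1. Algorithm Template

The template keeps the multiset $U$ of negative examples that have not yet been cut off. Its parameter $\alpha\in(0,1/2]$ is the fraction of $U$ that we expect to lie in some unknown valid cut. Given a sample of size $m\ge3$, set
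$$j=\left\lceil\sqrt{\frac{\Lambda}{\ln(1/\alpha)}}\right\rceil,\quad
\beta=\frac{(jq+1)^{-n/j}}{2j},\quad
s=\left\lfloor\frac{\ln m}{\alpha\beta}\right\rfloor+1,\quad
R=\left\lceil2\alpha^{-j}\ln\frac{2s}{\delta}\right\rceil. \tag{2}$$

> **Algorithm 2: Covering Template**
>
> 1. **Input:** $\alpha$, $\delta$, and $m$ labeled examples.
> 2. Let $P$ be the positive examples and $U$ the negative examples.
> 3. For $t=1,\dots,s$, stopping early if $U$ is empty:
>    1. Independently $R$ times, draw $j$ points uniformly from $U$ with replacement and run Peel on them.
>    2. Among the returned cuts, let $H_t$ contain the most points of $U$. If none was returned, let $H_t=\emptyset$.
>    3. Delete from $U$ all points in $H_t$.
> 4. Output the complement $\hat K$ of the union of the chosen cuts.

The choice of $j$ balances two costs. About $\alpha^{-j}$ trials are needed before all $j$ points land in the unknown cut. Lemma 2.1 then supplies a cut containing a $\beta$ fraction of the examples in it. The first cost grows with $j$, while the cost $1/\beta$ falls.

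**Theorem 3.1 (Covering Guarantee).** *Algorithm 2 outputs an $s$-polyhedron containing $P$ in time*
$$\exp\!\big(O(\sqrt{\Lambda\ln(1/\alpha)})\big)\cdot\mathrm{poly}\big(m,n,\log(2q),1/\alpha,\log(2/\delta)\big).$$
*With probability at least $1-\delta/2$, it reaches a state in which either $U$ is empty or every valid cut contains fewer than $\alpha|U|$ points of $U$.*

The proof is in Appendix A.2. Both learners use the sample size
$$m=\lceil A\rceil^2,\qquad A=\frac{8}{\varepsilon^2}\left(\frac{2V}{\alpha\beta}+\ln\frac8\delta\right),\qquad V=n(n+1)\ln(q+2). \tag{3}$$
This is well defined because $j$ and $\beta$ do not depend on $m$.

### 3.2. A PAC Algorithm

If $\mathcal D$ is realizable, the $k$ cuts of the target are valid and cover all negative examples. One of them contains at least a $1/k$ fraction of $U$, whatever has been deleted so far. We therefore run the template with $\alpha=1/(2k)$. The analysis is in Appendix A.3.

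**Theorem 3.2 (PAC Learning).** *For every realizable $\mathcal D$, the algorithm outputs a polyhedron $\hat K$ with $\mathrm{err}(\hat K)\le\varepsilon$ with probability at least $1-\delta$. Its running time and sample size are*
$$\exp\!\Big(O\big(\sqrt{n\log(2nq)\log(2k)}\big)\Big)\cdot\mathrm{poly}\big(n,k,\log(2q),1/\varepsilon,\log(2/\delta)\big).$$

For $k\le2^n$, the factor $\mathrm{poly}(k)$ is absorbed by the exponential. On the cube, with constant $\varepsilon$ and $\delta$, the time is $2^{O(\sqrt n\log n)}$ for polynomial $k$. It remains $2^{o(n)}$ for every $k=2^{o(n/\log n)}$. Unions of halfspaces are learned by exchanging the labels.

Real inputs with a margin reduce to this theorem. Suppose that the examples lie in the unit ball, the constraints have unit normals, and every negative example violates some constraint by at least $\rho\in(0,1]$. Rounding coordinates to multiples of $\rho/(2\sqrt n)$ moves each point by at most $\rho/4$. Relaxing every constraint by $\rho/2$ then classifies the rounded data correctly. After rescaling, $q=O(\sqrt n/\rho)$, which recovers the exponent of Patel and Vempala (2026) when $\rho\le n^{-\Omega(1)}$.

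The theorem does not cover real inputs that have neither a margin nor bounded precision. For those, the number of possible sums is unbounded and Lemma 2.1 gives nothing.

### 3.3. A Reliable Agnostic Algorithm

We now drop realizability. In the reliable model of Kalai et al. (2012), one kind of error must be nearly avoided, and the other is compared with a benchmark:
$$\mathrm{opt}_k=\min\{\mathrm{err}_-(K): K\text{ is a }k\text{-polyhedron with }\mathrm{err}_+(K)=0\}.$$
The minimum exists because $X$ is finite and the whole space is a feasible choice.

Some negative examples may now be impossible to cut off. However, as long as $U$ has more than $\varepsilon m/2$ points outside the optimal polyhedron, one of its cuts contains an $\varepsilon/(2k)$ fraction of $U$. We run the template with $\alpha=\varepsilon/(2k)$. The analysis is in Appendix A.3.

**Theorem 3.3 (Reliable Learning).** *For every $\mathcal D$, with probability at least $1-\delta$ the output satisfies*
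$$\mathrm{err}_+(\hat K)\le\varepsilon,\qquad \mathrm{err}_-(\hat K)\le\mathrm{opt}_k+\varepsilon.$$
*The running time and sample size are*
$$\exp\!\Big(O\big(\sqrt{n\log(2nq)\log(2k/\varepsilon)}\big)\Big)\cdot\mathrm{poly}\big(n,k,\log(2q),1/\varepsilon,\log(2/\delta)\big).$$

This result is of interest even for $k=1$. Kanade and Thaler (2014) obtained an exponent of about $\sqrt{n\log(1/\varepsilon)}$ for majorities, using one-sided polynomial approximations whose degree grows with the weights. Theorem 3.3 gives such a bound for all halfspaces. On a finite domain the complement of a halfspace is a halfspace, so for $k=1$ either label can be the protected one.

## 4. LOWER BOUNDS

We show that the exponent must grow as $\sqrt{n\log k}$, up to powers of $\log n$. In this section the domain is $\{0,1\}^n$, and the learner may output any hypothesis. The proofs are in Appendix A.4.

### 4.1. A Block Construction

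Klivans and Sherstov (2009) test the value of a linear form with quadratic inequalities, which become halfspaces once pairwise products are added as coordinates. Tiegel (2024) develops this approach further. We apply the lift separately to many blocks, so that additional halfspaces buy additional hidden bits.

For $z=(z^1,\dots,z^B)\in(\{0,1\}^\ell)^B$, define
$$\phi(z)=(z^i_uz^i_v)_{i\in[B],\ u,v\in[\ell]}\in\{0,1\}^{B\ell^2}.$$

**Lemma 4.1.** *Let $c^1,\dots,c^B\in\{0,\dots,M\}^\ell$ and $g:\mathbb Z^B\to\{\pm1\}$. There is an $(M\ell+1)^B$-polyhedron that gives every $\phi(z)$ the label $g(c^1\cdot z^1,\dots,c^B\cdot z^B)$.*

Taking $B$ near $\log k/\log n$ and $\ell$ near $\sqrt{n/B}$ embeds a problem on about $\sqrt{nB}$ bits.

### 4.2. Statistical Query Algorithms

A statistical query of tolerance $\tau$ specifies a function $\psi(x,y)\in[-1,1]$ and receives its expectation up to an additive error $\tau$ (Kearns, 1998). Embedding parities gives an unconditional bound.

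**Theorem 4.2.** *Let $n$ be large and $n+1\le k\le2^n$. Suppose an algorithm learns $k$-polyhedra to error $1/4$, with probability at least $1/2$, using $T\ge1$ statistical queries of tolerance $\tau\le1$. Then*
$$T/\tau^2\ge2^{\Omega(\sqrt{n\log k/\log n})}.$$

### 4.3. Arbitrary Algorithms

Our algorithms inspect individual examples, so we also want a bound outside the query model. We use the exponential form of the learning with errors assumption (Regev, 2009). The usual candidate has a truncated discrete Gaussian as its noise.

**Assumption 4.3.** *There are constants $c>0$ and $C\ge1$ with the following property. For every large $d$, there are a modulus $8\le Q\le d^C$ and a distribution $\chi$ on the integers in $[-Q/8,Q/8]$ such that no randomized circuit of size $2^{cd}$ distinguishes the following two sources with advantage $1/4$:*

- *independent pairs $(a,\ a\cdot\xi+e\bmod Q)$, where the secret $\xi\in\mathbb Z_Q^d$ is drawn uniformly once, $a$ is uniform in $\mathbb Z_Q^d$, and $e\sim\chi$;*
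- *independent uniform elements of $\mathbb Z_Q^d\times\mathbb Z_Q$.*

**Theorem 4.4.** *Under Assumption 4.3, for all large $n$, each of the following tasks requires time*
$$2^{\Omega(\sqrt{n\log k}/\log^{3/2}n)}.$$

*(a) PAC learning $k$-polyhedra with $\varepsilon=\delta=1/10$, where $n^{C+1}\le k\le2^n$.*

*(b) Reliably learning a single halfspace with $\varepsilon=1/(8k)$ and $\delta=1/10$, where $n^{C+1}\le k\le2^{n^{0.9}}$.*

Part (a) matches the exponent of Theorem 3.2 within a factor $O(\log^2n)$. Part (b) shows that the dependence on $\sqrt{\log(1/\varepsilon)}$ in the exponent of Theorem 3.3 is also necessary.

## Appendix A. DETAILED PROOFS

### A.1. Proof of Lemma 2.1

Call a sequence $(z_1,\dots,z_r)\in X^r$ *light* if, for every $i\le r$, the value $\mathrm{Sep}(z_1+\dots+z_i,\ i)$ is a cut that contains $z_i$ and has $\mu$-measure at most $\beta$. The empty sequence is light. For $\sigma\in\mathbb Z^n$, let $a_r(\sigma)$ be the probability that $r$ independent draws from $\mu$ form a light sequence with sum $\sigma$.

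We claim that
$$a_r(\sigma)\le\beta^r\quad\text{for all }r\ge0\text{ and all }\sigma. \tag{4}$$
This holds for $r=0$. Let $r\ge1$, and assume $a_r(\sigma)>0$, since otherwise there is nothing to prove. Then $H=\mathrm{Sep}(\sigma,r)$ is a cut with $\mu(H)\le\beta$. It is the same cut for every sequence of length $r$ with sum $\sigma$. Such a sequence is light exactly when its last point $z$ lies in $H$ and its first $r-1$ points are light. Those points have sum $\sigma-z$. By independence and induction,
$$a_r(\sigma)=\sum_{z\in H\cap X}\mu(z)\,a_{r-1}(\sigma-z)\le\mu(H)\,\beta^{r-1}\le\beta^r.$$

A sum of $j$ points of $X$ takes at most $(jq+1)^n$ values. By (4), a sequence of $j$ independent draws is therefore light with probability at most $(jq+1)^n\beta^j$.

Now run Peel. All its inputs lie in one valid cut, so (S1) shows that it never meets $\bot$ and deletes all $j$ points. Let $z_r$ be the point deleted when $|I|=r$. The cut recorded at that step is $\mathrm{Sep}(z_1+\dots+z_r,\ r)$, and it contains $z_r$. If all recorded cuts have measure at most $\beta$, then $(z_1,\dots,z_j)$ is a light permutation of the input.

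Each fixed permutation of the input has law $\mu^j$. A union bound over the $j!$ permutations completes the proof. ∎

### A.2. Proof of Theorem 3.1

All chosen cuts are valid, so the output is an $s$-polyhedron containing $P$.

Call a round *dense* if, at its start, $U$ is nonempty and some valid cut $H^*$ contains at least $\alpha|U|$ points of $U$. Condition on the history before a dense round. Let $W$ be the multiset of points of $U$ in $H^*$, and let $\mu$ be uniform on $W$.

In one trial, all $j$ draws lie in $W$ with probability at least $\alpha^j$. Conditioned on this event, they are independent draws from $\mu$. For the value of $\beta$ in (2), the bound of Lemma 2.1 is
$$(jq+1)^n\,j!\,\beta^j=\frac{j!}{(2j)^j}\le\frac12.$$
Hence, with probability at least $\alpha^j/2$, the trial returns a cut containing more than $\beta|W|\ge\alpha\beta|U|$ points of $U$. All $R$ trials fail with probability at most
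$$\exp(-R\alpha^j/2)\le\frac{\delta}{2s}.$$

By a union bound, with probability at least $1-\delta/2$ every dense round deletes at least an $\alpha\beta$ fraction of $U$. Assume this event. If the algorithm stops early or some round is not dense, the required state has been reached. Otherwise, after $s$ rounds,
$$|U|\le m\,e^{-\alpha\beta s}<1,$$
so $U$ is empty.

It remains to bound the time. Put $\Gamma=\exp(\sqrt{\Lambda\ln(1/\alpha)})$. Since $\alpha\le1/2$ and $\log_2(2v)\le v$ for positive integers $v$,
$$\frac{\Lambda}{\ln(1/\alpha)}\le n\log_2(2nq)\le(nq)^2.$$
The first inequality gives $j\le\mathrm{poly}(n,\log(2q))$. The second gives $j\le nq$, and thus $jq+1\le(2nq)^2$. The definition of $j$ now yields
$$\alpha^{-j}\le\frac{\Gamma}{\alpha},\qquad \frac1\beta\le2j\,e^{2\Lambda/j}\le2j\,\Gamma^2. \tag{5}$$
The algorithm solves at most $sRj$ linear systems and evaluates each resulting cut on at most $m$ points. Substituting (5) into (2) proves the time bound. ∎

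### A.3. Proofs of Theorems 3.2 and 3.3

We first record a standard uniform convergence bound. Write $\widehat{\mathrm{err}}_\pm$ for the empirical errors on the $m$ examples.

**Lemma A.1.** *With $m$ as in (3), with probability at least $1-\delta/2$, every $s$-polyhedron $K$ satisfies*
$$|\mathrm{err}_\pm(K)-\widehat{\mathrm{err}}_\pm(K)|\le\varepsilon/4$$
*for both signs.*

*Proof.* Cuts have VC dimension $n+1$. By Sauer's lemma (Sauer, 1972), they induce at most
$$(|X|+1)^{n+1}\le(q+2)^{n(n+1)}=e^V$$
subsets of $X$. Thus $s$-polyhedra induce at most $e^{Vs}$ subsets. Hoeffding's inequality and a union bound give failure probability at most $4\exp(Vs-m\varepsilon^2/8)$.

We have $\ln m\ge1$ and $s\le2\ln m/(\alpha\beta)$. Therefore
$$m\ge A\sqrt m\ge A\ln m\ge\frac8{\varepsilon^2}\left(Vs+\ln\frac8\delta\right),$$
and the failure probability is at most $\delta/2$. ∎

With probability at least $1-\delta$, the conclusions of Lemma A.1 and Theorem 3.1 both hold. We assume this in the next two proofs. In each case, the resource bounds follow from Theorem 3.1, (3), and (5).

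*Proof of Theorem 3.2.* If $U$ is nonempty, one of the target's cuts is valid and contains at least $|U|/k>\alpha|U|$ of its points. Theorem 3.1 therefore implies that $U$ becomes empty. The output has no empirical errors of either kind, and Lemma A.1 gives $\mathrm{err}(\hat K)\le\varepsilon/2$. ∎

*Proof of Theorem 3.3.* The output contains $P$, so $\mathrm{err}_+(\hat K)\le\varepsilon/4$.

Let $K^*$ attain $\mathrm{opt}_k$. Its cuts are valid with probability one. In the state supplied by Theorem 3.1, at most $k\alpha|U|\le\varepsilon m/2$ points of $U$ lie outside $K^*$. This count cannot increase later, because $U$ only shrinks. At termination, $U$ consists exactly of the negative examples in $\hat K$. Hence
$$\widehat{\mathrm{err}}_-(\hat K)\le\widehat{\mathrm{err}}_-(K^*)+\varepsilon/2.$$
Since $s\ge1/\alpha\ge k$, Lemma A.1 applies to both polyhedra. It gives $\mathrm{err}_-(\hat K)\le\mathrm{opt}_k+\varepsilon$. ∎

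### A.4. Proofs of the Lower Bounds

*Proof of Lemma 4.1.* For every $t\in\{0,\dots,M\ell\}^B$ with $g(t)=-1$, consider the condition
$$\sum_{i=1}^B(c^i\cdot z^i-t_i)^2<1.$$
The left side is an affine function of $\phi(z)$, because $z^i_u=z^i_uz^i_u$. The condition therefore defines a cut. By integrality, this cut contains $\phi(z)$ exactly when $c^i\cdot z^i=t_i$ for all $i$. The complement of the union of these cuts has the required labels. ∎

In the next two proofs, $B\ell^2\le n$, and we pad $\phi(z)$ with zeros to length $n$.

*Proof of Theorem 4.2.* Set
$$B=\left\lfloor\frac{\log k}{\log(n+1)}\right\rfloor,\qquad \ell=\lfloor\sqrt{n/B}\rfloor,\qquad D=B\ell.$$
Then $1\le B\le n$ and $(\ell+1)^B\le k$. Also,
$$D\ge\tfrac12\sqrt{nB}=\Omega(\sqrt{n\log k/\log n}).$$
Let $z$ be uniform on $\{0,1\}^D$ and $x=\phi(z)$. By Lemma 4.1 with $M=1$, each of the $2^D$ parities of $z$ is the labeling of a $k$-polyhedron.

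We finish with the usual orthogonality argument (Blum et al., 1994). Fix the learner's random bits. Write each query as $\psi(x,y)=\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$, and answer $\mathbb E\psi_0$. By Parseval's identity, this answer is within tolerance for all but at most $\tau^{-2}$ parities. The hypothesis produced from these answers has error at most $1/4$, or equivalently correlation at least $1/2$, for at most four parities.

Against an oracle that gives this answer whenever it is allowed, the learner thus succeeds on at most $T\tau^{-2}+4$ targets. Averaging over its random bits gives $T\tau^{-2}+4\ge2^{D-1}$. ∎

*Proof of Theorem 4.4.* Set
$$B=\left\lfloor\frac{\log k}{(C+1)\log n}\right\rfloor,\quad \ell=\lfloor\sqrt{n/B}\rfloor,\quad \lambda=\lceil C\log_2n\rceil,\quad d=\left\lfloor\frac{B\ell}{\lambda}\right\rfloor-1.$$
Then $1\le B\le n$ and $d\le n$, and
$$d=\Theta\big(\sqrt{n\log k}/\log^{3/2}n\big).$$
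Take $Q\le d^C\le n^C$ from Assumption 4.3. An element of $\mathbb Z_Q^{d+1}$ can be written in $(d+1)\lambda\le B\ell$ bits.

Given a pair $(a,v)$ from the unknown source, draw a uniform bit $\zeta$ and set $v'=v+\zeta\lfloor Q/2\rfloor\bmod Q$. Let $z\in\{0,1\}^{B\ell}$ be the padded binary encoding of $(a,v')$. Form the labeled example $(\phi(z),(-1)^\zeta)$.

If the source is uniform, the label is independent of the input. Every hypothesis then has error exactly $1/2$ on a fresh example.

For the other source,
$$v'-a\cdot\xi\equiv e+\zeta\lfloor Q/2\rfloor\pmod Q.$$
This residue determines $\zeta$, because $|e|\le Q/8$ and $\lfloor Q/2\rfloor>Q/4$. For fixed $\xi$, the left side is congruent to a linear form in the bits of $z$ with coefficients in $\{0,\dots,Q-1\}$. Split this form into its $B$ blocks and apply Lemma 4.1. The number of cuts is at most
$$((Q-1)\ell+1)^B\le n^{(C+1)B}\le k,$$
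so the examples are realizable.

Now suppose that a learner for either task runs in time $T$. Run it on these examples, substituting a fixed prediction if it or its hypothesis exceeds the time bound.

For part (a), test the hypothesis on one fresh example and accept if it is correct. The acceptance probability is at least $0.81$ in the realizable case and exactly $1/2$ in the uniform case. This is a distinguisher with advantage above $1/4$ and circuit size $\mathrm{poly}(T,n)$. Since $\log n=o(d)$, Assumption 4.3 forces $T\ge2^{\Omega(d)}$.

For part (b), the negative examples have total probability $1/2$. In the realizable case, one of the $k$ cuts contains negative mass at least $1/(2k)$ and no positive mass. Thus $\mathrm{opt}_1\le1/2-1/(2k)$. With probability at least $0.9$, the reliable learner's total error is at most
$$\mathrm{opt}_1+2\varepsilon\le\frac12-\frac1{4k}.$$
Using $O(k^2)$ fresh examples, estimate the error to within $1/(10k)$ with probability at least $0.99$. Accept if the estimate is at most $1/2-1/(8k)$. This distinguisher has advantage above $1/4$ and size $\mathrm{poly}(T,n,k)$. For $k\le2^{n^{0.9}}$ we have $\log k=o(d)$, so again $T\ge2^{\Omega(d)}$. ∎
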